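\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\CADD}{\mathrm{CADD}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Asymptotic Optimality\\ of the Exploding CUSUM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quickest change detection is considered for independent observations whose
post-change law varies with the time since the change. Brucks, Banerjee, and
Mishra showed that their exploding CUSUM algorithm is asymptotically optimal
under the criteria of Lorden and Pollak. A short, self-contained proof of this
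theorem is given, based on two identities of Wald and Jensen's inequality. It
uses no law of large numbers, no division of time into windows or blocks, and no
stochastic ordering. As a result, the monotone likelihood ratio assumption can be
dropped, and the fourth moment can be replaced by any moment of order greater
than one.
\end{abstract}

\section{Introduction}

In quickest change detection, observations arrive one at a time and their law
changes at an unknown moment. The observer wants to raise an alarm soon after that
moment and only rarely before it. When the data are independent and identically
distributed (i.i.d.) on each side of the change, Page's CUSUM algorithm
\cite{page} does this with asymptotically minimal delay \cite{lorden,lai}.

A sensor that watches an approaching object, such as debris near a satellite,
records a signal that keeps growing after the change. Brucks, Banerjee, and Mishra
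\cite{bbm} modeled such data by \emph{exploding processes} and proposed the
exploding CUSUM (EX-CUSUM) algorithm. Their main result \cite[Theorem~5.7]{bbm}
assumes that the log-likelihood ratios have bounded fourth central moments and
that the averaged Kullback--Leibler divergences converge to a number $I>0$. It
concludes that EX-CUSUM attains the least possible delay,
$(1+o(1))\log\gamma/I$, as the mean time to a false alarm $\gamma$ grows.

The proof in \cite{bbm} adapts the general lower and upper bounds of Lai
\cite{lai}. It verifies their hypotheses with Cantelli's strong law, a version of
that law for running maxima, and a multivariate stochastic comparison lemma.

In this paper, we prove the theorem without any of these results. The delay
criteria are expectations, and so are the divergences, and Wald's equation links
the two directly. The main step is the lower bound (Theorem~\ref{thm:lower}),
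where we apply Jensen's inequality at each change point and add up the results.
The false alarm bound (Theorem~\ref{thm:false}) and the delay bound
(Theorem~\ref{thm:upper}) each reuse one of the two identities needed for that
step. The three bounds are combined in Theorem~\ref{thm:main}.

\section{Model and Problem Formulation}

\subsection{Data and Change Point Model}

Let $g,f_0,f_1,\dots$ be probability densities with respect to a $\sigma$-finite
measure. For $1\le\nu\le\infty$, let $\Prob_\nu$ be the law under which
$X_1,X_2,\dots$ are independent, with $X_n\sim g$ for $n<\nu$ and
$X_n\sim f_{n-\nu}$ for $n\ge\nu$. We write $\E_\nu$ for the corresponding
expectation, $\E_\nu[Y;G]$ for $\E_\nu[Y\mathbf 1_G]$, and
$\F_n=\sigma(X_1,\dots,X_n)$.

\begin{definition}[\cite{bbm}]
\label{def:exploding}
For real observations, write $f\prec f'$ if $f'/f$ is increasing. The model is
\emph{exploding} if $g\prec f_0\prec f_1\prec\cdots$.
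\end{definition}

Our proof of the main theorem does not use this ordering, and we do not assume it.
Put
\[
D_j=D(f_j\,\|\,g)=\int f_j\log\frac{f_j}{g},
\qquad K(n)=\sum_{j=0}^{n-1}D_j,\qquad K(0)=0 .
\]
As in \cite{bbm}, we assume throughout that
\begin{equation}
\label{eq:I}
K(n)/n\to I\in(0,\infty),\qquad n\to\infty .
\end{equation}
Equivalently, for every $\eps>0$ there is a constant $c=c(\eps)<\infty$ such that
\begin{equation}
\label{eq:c}
|K(n)-In|\le\eps n+c,\qquad n\ge0 .
\end{equation}
In particular, each $D_j$ is finite, so $f_j=0$ almost everywhere on $\{g=0\}$.

\subsection{Problem Formulation}

A detection rule is a stopping time $\tau$ with values in
$\{1,2,\dots\}\cup\{\infty\}$. Its delays in the sense of Lorden \cite{lorden} and
of Pollak \cite{pollak} are
\begin{align*}
\WADD(\tau)&=\sup_{\nu\ge1}\;\operatorname{ess\,sup}\;
   \E_\nu[(\tau-\nu+1)^+\mid\F_{\nu-1}],\\
\CADD(\tau)&=\sup_{\nu\ge1}\;\E_\nu[\tau-\nu\mid\tau\ge\nu],
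\end{align*}
where the second supremum is over those $\nu$ with $\Prob_\nu(\tau\ge\nu)>0$.
Each delay is to be minimized over
$\mathcal C_\gamma=\{\tau:\E_\infty[\tau]\ge\gamma\}$. The event $\{\tau\ge\nu\}$
belongs to $\F_{\nu-1}$, which gives
\begin{equation}
\label{eq:survive}
\Prob_\nu(\tau\ge\nu)=\Prob_\infty(\tau\ge\nu)
\qquad\text{and}\qquad
1+\CADD(\tau)\le\WADD(\tau).
\end{equation}

\section{Candidate Algorithm: EX-CUSUM}

For a hypothesized change point $k$, define
\[
Z_{i,k}=\log\frac{f_{i-k}(X_i)}{g(X_i)}\in[-\infty,\infty),
\qquad S_{n,k}=\sum_{i=k}^nZ_{i,k},
\]
with $S_{n,k}=0$ for $n<k$. The EX-CUSUM algorithm of \cite{bbm} with threshold
$A\ge0$ is
\[
\tau_{ec}=\inf\Big\{n\ge1:\max_{1\le k\le n}S_{n,k}>A\Big\}.
\]
We must show that every rule in $\mathcal C_\gamma$ has delay at least
$(1+o(1))\log\gamma/I$. We must also show that, with $A=\log\gamma$, the rule
$\tau_{ec}$ belongs to $\mathcal C_\gamma$ and attains this delay.

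\section{Asymptotic Lower Bound on the Delay}

\subsection{Lai's Argument and Its Extensions}

Lai \cite{lai} obtains the lower bound by showing that early detection is
improbable. He takes a window of length $h\approx(1-\delta)\log\gamma/I$ and finds
a change point $\nu$ after which a false alarm in the window is unlikely. The
event of an alarm in the window is then split according to the size of the
log-likelihood ratio. One part is bounded by a change of measure, and the other by
a condition of the form
\begin{equation}
\label{eq:right}
\sup_{\nu\ge1}\;\Prob_\nu\Big(\max_{t\le h}S_{\nu+t,\nu}\ge(1+\delta)Ih\Big)\to0,
\qquad h\to\infty,
\end{equation}
which has to be verified separately. Markov's inequality finally gives a bound on
the expected delay.

This plan is followed in \cite{bbm}, by Liang, Tartakovsky, and Veeravalli
\cite{ltv}, who verify \eqref{eq:right} from a variance condition, and by Ram and
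Ramdas \cite{ram} for composite i.i.d.\ models. Huang, Lee, and Xie \cite{hlx}
remove the maximum from \eqref{eq:right} by changing measure at the end of the
window. They still need the window and a concentration condition on the
log-likelihood ratio. The argument below needs neither. We note that
\cite{ltv,hlx} also cover nonlinear growth of $K$ and unknown parameters, which
are not treated here.

\subsection{A Lower Bound by Summing over Change Points}

We begin with Wald's likelihood ratio identity and Wald's equation \cite{wald}, in
the form that our model requires.

\begin{lemma}
Let $\tau$ be a stopping time, let $1\le\nu<\infty$, and put $N=(\tau-\nu+1)^+$.
\begin{enumerate}
\item For every $\F_\tau$-measurable $Y\ge0$,
\begin{equation}
\label{eq:change}
\E_\nu[Y;\,\nu\le\tau<\infty]=\E_\infty[Ye^{S_{\tau,\nu}};\,\nu\le\tau<\infty].
\end{equation}
\item If $\E_\nu[N]<\infty$, then $S_{\tau,\nu}$ is $\Prob_\nu$-integrable and
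\begin{equation}
\label{eq:wald}
\E_\nu[S_{\tau,\nu}]=\E_\nu[K(N)].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On $\F_n$ we have $d\Prob_\nu=e^{S_{n,\nu}}d\Prob_\infty$. Applying this on
$\{\tau=n\}$ and summing over $n\ge\nu$ gives \eqref{eq:change}.

Next, $S_{\tau,\nu}=\sum_{j\ge0}Z_{\nu+j,\nu}\mathbf 1\{N>j\}$, and the event
$\{N>j\}\in\F_{\nu+j-1}$ is independent of $Z_{\nu+j,\nu}$. Taking expectations
term by term gives $\sum_jD_j\Prob_\nu(N>j)=\E_\nu[K(N)]$. To justify the
interchange, note that $|z|\le z+2e^{-z}$ implies
$\E_\nu|Z_{\nu+j,\nu}|\le D_j+2$, and that $\E_\nu[K(N)+2N]<\infty$ by
\eqref{eq:c}.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\eps>0$, and let $c$ be as in \eqref{eq:c}. Every $\tau\in\mathcal C_\gamma$
satisfies
\[
1+\CADD(\tau)\;\ge\;\frac{\log\gamma-c-\log(1/\eps)}{I+2\eps}.
\]
\end{theorem}

\begin{proof}
We may assume that $d=1+\CADD(\tau)$ is finite. Put $B=(I+2\eps)d+c$. Fix $\nu$
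with $\Prob_\infty(\tau\ge\nu)>0$, and let $N=(\tau-\nu+1)^+$. Then
$\E_\nu[N\mid\tau\ge\nu]\le d$, and in particular $\tau<\infty$ almost surely
under $\Prob_\nu$. Both $S_{\tau,\nu}$ and $K(N)$ vanish on $\{\tau<\nu\}$, so
\eqref{eq:wald} and \eqref{eq:c} give
\[
\E_\nu[S_{\tau,\nu}+\eps N\mid\tau\ge\nu]
=\E_\nu[K(N)+\eps N\mid\tau\ge\nu]\le B .
\]
Apply \eqref{eq:change} with
$Y=e^{-S_{\tau,\nu}-\eps N}$, taking $Y=0$ on the $\Prob_\nu$-null event
$\{S_{\tau,\nu}=-\infty\}$. Then use Jensen's inequality and \eqref{eq:survive}:
\[
\E_\infty\big[e^{-\eps(\tau-\nu+1)};\,\nu\le\tau<\infty\big]
\;\ge\;\E_\nu\big[e^{-S_{\tau,\nu}-\eps N};\,\tau\ge\nu\big]
\;\ge\;e^{-B}\,\Prob_\infty(\tau\ge\nu).
\]
Now sum over $\nu$. The left sides add up to at most
$\sum_{n\ge1}e^{-\eps n}\le1/\eps$. The right sides add up to
$e^{-B}\E_\infty[\tau]\ge e^{-B}\gamma$. Hence $\log\gamma\le B+\log(1/\eps)$.
\end{proof}

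The ingredients of this proof have earlier sources. Combining Jensen's inequality
with \eqref{eq:change} and \eqref{eq:wald} is Wald's method for bounding the mean
sample size of a sequential test \cite{wald}. Weighting the change points by
$\Prob_\infty(\tau\ge\nu)$ is familiar from the optimality theory of the
Shiryaev--Roberts rule \cite{pt,polt}. The closest result we know is due to Ramdas
\cite[Proposition~4.7]{ramdas}, where an exponential weight on the run length
already appears. He obtains an inequality of the form $\log\gamma\le Id+\log d+1$
for composite i.i.d.\ models, working with Lorden's delay and the fixed-time
constraints $\Prob_\infty(\tau\le n)\le n/\gamma$. Here the sum over $\nu$ lets us
treat Pollak's delay and time-varying densities under the constraint
$\E_\infty[\tau]\ge\gamma$ alone.

\section{Optimality of the EX-CUSUM Algorithm}

\subsection{Bounding the Mean Time to a False Alarm}

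The next bound is proved in \cite{bbm,ltv} by optional sampling of the
Shiryaev--Roberts martingale. It also follows at once from summing
\eqref{eq:change} over $\nu$, a device used for run lengths by Yakir \cite{yakir}.

\begin{theorem}
\label{thm:false}
We have $\E_\infty[\tau_{ec}]\ge e^A$.
\end{theorem}

\begin{proof}
We may assume that $\tau=\tau_{ec}$ is finite almost surely under $\Prob_\infty$.
By \eqref{eq:survive}, and by \eqref{eq:change} with $Y=1$,
\[
\E_\infty[\tau]=\sum_{\nu\ge1}\Prob_\nu(\tau\ge\nu)
\ge\E_\infty\Big[\sum_{\nu=1}^{\tau}e^{S_{\tau,\nu}}\Big]\ge e^A,
\]
because at the time of the alarm some $S_{\tau,\nu}$ exceeds $A$.
\end{proof}

\subsection{Bounding the Delay}

The delay analyses in \cite{lai,bbm,ltv,hlx} cut the post-change data into blocks
and start a new sum in each block. They therefore need a condition of the form
\begin{equation}
\label{eq:left}
\sup_{k\ge\nu\ge1}\;\Prob_\nu\big(S_{k+n,k}\le(I-\delta)n\big)\to0,
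\qquad n\to\infty .
\end{equation}
For $k>\nu$, the sum in \eqref{eq:left} is built from the wrong densities, and
this is why \cite{bbm} needs the likelihood ratio order. But EX-CUSUM never
discards the sum that starts at the true change point. We follow only that sum, as
Lorden \cite{lorden} does for i.i.d.\ data, and bound its passage time by the
usual argument with Wald's equation.

To control the overshoot, put $\xi_n=Z_{n,1}-D_{n-1}$ and consider the condition
\begin{equation}
\label{eq:tail}
\lim_{b\to\infty}\;\sup_{n\ge1}\;\E_1[(\xi_n-b)^+]=0 .
\end{equation}
Since $(x-b)^+\le|x|^p/b^{p-1}$ for $b>0$ and $p>1$, this condition holds whenever
\begin{equation}
\label{eq:moment}
\sup_{n\ge1}\;\E_1[|\xi_n|^p]<\infty\quad\text{for some }p>1 .
\end{equation}
The moment assumption of \cite{bbm} is \eqref{eq:moment} with $p=4$.

\begin{theorem}
\label{thm:upper}
Let $0<\eps<I/2$, let $c$ be as in \eqref{eq:c}, and let $b$ satisfy
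$\E_1[(\xi_n-b)^+]\le\eps$ for all $n$. Then
\[
\WADD(\tau_{ec})\le\frac{A+b+c+I}{I-2\eps}.
\]
\end{theorem}

\begin{proof}
Let $T_\nu=\inf\{n\ge1:S_{\nu+n-1,\nu}>A\}$, so that
$(\tau_{ec}-\nu+1)^+\le T_\nu$. Under $\Prob_\nu$, the variable $T_\nu$ is
independent of $\F_{\nu-1}$, and its law does not depend on $\nu$. Hence
$\WADD(\tau_{ec})\le\E_1[T_1]$.

Fix an integer $m\ge1$ and let $N=\min(T_1,m)$. Since $S_{N-1,1}\le A$,
\[
S_{N,1}-D_{N-1}\;\le\;A+\xi_N\;\le\;A+b+\sum_{n=1}^{N}(\xi_n-b)^+ .
\]
By \eqref{eq:wald} and \eqref{eq:c}, the left side has mean
$\E_1[K(N-1)]\ge(I-\eps)\E_1[N]-I-c$. The right side has mean at most
$A+b+\eps\E_1[N]$, because $\{N\ge n\}$ is independent of $\xi_n$. Thus
$(I-2\eps)\E_1[N]\le A+b+c+I$. Let $m\to\infty$ and use monotone convergence.
\end{proof}

\subsection{Asymptotic Optimality}

The following theorem contains \cite[Theorem~5.7]{bbm}, which is the case of an
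exploding model with $p=4$.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:I} and the moment condition \eqref{eq:moment}, or just
\eqref{eq:I} and \eqref{eq:tail}. Let $\gamma\ge1$ and $A=\log\gamma$. Then
$\tau_{ec}\in\mathcal C_\gamma$, and as $\gamma\to\infty$,
\[
\WADD(\tau_{ec})\sim\inf_{\tau\in\mathcal C_\gamma}\WADD(\tau)
\sim\CADD(\tau_{ec})\sim\inf_{\tau\in\mathcal C_\gamma}\CADD(\tau)
\sim\frac{\log\gamma}{I}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:false} gives $\tau_{ec}\in\mathcal C_\gamma$. Fix
$0<\eps<I/2$. By \eqref{eq:survive} and Theorems~\ref{thm:lower} and
\ref{thm:upper}, all four delays lie between
\[
\frac{\log\gamma-c-\log(1/\eps)}{I+2\eps}-1
\qquad\text{and}\qquad
\frac{\log\gamma+b+c+I}{I-2\eps},
\]
where $b$ and $c$ do not depend on $\gamma$. Divide by $\log\gamma$, let
$\gamma\to\infty$, and then let $\eps\to0$.
\end{proof}

The proof of the main theorem is now complete. The next two subsections give
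consequences of its weaker hypotheses.

\subsection{Exploding Processes without Moment Conditions}

If the ordering of Definition~\ref{def:exploding} is kept, the moment condition can
be dropped instead. We use the standard fact that $f\prec f'$ implies
$\int\phi f\le\int\phi f'$ for every increasing $\phi$ for which the integrals are
defined \cite[Theorem~1.C.1]{ss}.

\begin{theorem}
Suppose that the model is exploding and that $g,f_0,f_1,\dots$ are positive on the
same set. Then \eqref{eq:I} implies \eqref{eq:tail}, and hence the conclusions of
Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Each $\ell_j=\log(f_j/g)$ is a sum of increasing functions. Let $j\ge m$, $b>0$,
and $u=\ell_j-\ell_m$. Using $x\ge1-e^{-x}$ with $x=\min(u,b)$, we get
\[
\min(\ell_j,2b)\ge\min(\ell_m,b)+\min(u,b)\ge\min(\ell_m,b)+1-e^{-u}-e^{-b}.
\]
Integrate against $f_j$. Since $\int e^{-u}f_j=1$ and $\min(\ell_m,b)$ is
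increasing,
\[
\int\min(\ell_j,2b)\,f_j\ge\int\min(\ell_m,b)\,f_m-e^{-b}.
\]
Letting $b\to\infty$ gives $D_j\ge D_m$, so $D_j\uparrow I$ by \eqref{eq:I}.
Subtracting the last display from $D_j\le I$ gives
\[
\sup_{j\ge m}\int(\ell_j-2b)^+f_j\le I-D_m+\int(\ell_m-b)^+f_m+e^{-b}.
\]
For each fixed $j$, we have $\int(\ell_j-b)^+f_j\to0$ as $b\to\infty$. Therefore
$\lim_{b\to\infty}\sup_{j\ge0}\int(\ell_j-2b)^+f_j\le I-D_m$ for every $m$, and
the limit is zero. Since $\xi_n\le\ell_{n-1}(X_n)$, this proves \eqref{eq:tail}.
\end{proof}

\subsection{Gaussian Example}

Let $g=\mathcal N(0,1)$ and $f_j=\mathcal N(\mu_j,1)$. Then $D_j=\mu_j^2/2$ and
$\E_1[\xi_{j+1}^2]=\mu_j^2$. Theorem~\ref{thm:main} applies with $p=2$ whenever
$(\mu_j)$ is bounded and $\frac1n\sum_{j<n}\mu_j^2$ has a positive limit. This
covers the case $0\le\mu_j\uparrow\mu\in(0,\infty)$ studied in \cite{bbm}.

It also covers the oscillating signal $\mu_j=(-1)^j\mu$. For this signal
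$\E_\nu[Z_{i,\nu+1}]=-3\mu^2/2$ for all $i>\nu$, so condition \eqref{eq:left}
fails. EX-CUSUM is nevertheless asymptotically optimal, with delay
$(1+o(1))\,2\log\gamma/\mu^2$.

\section{Conclusions}

We derived the asymptotic optimality of EX-CUSUM, under both minimax criteria,
from two identities of Wald and Jensen's inequality. Summing over all change
points replaces the search for a good window in the lower bound. Following the
true change point replaces the blocks and the stochastic comparison in the upper
bound. The lower bound and the false alarm bound need only the convergence of the
averaged divergences. The other hypotheses serve only to control one overshoot,
and either a moment bound or the likelihood ratio order is enough for that.

\end{document}
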